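# Lower bounds and spectral pollution for kernel residuals of transfer operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel residual of Herwig, Colbrook, Junge, Koltai and Slipantschuk is designed to reject spurious eigenvalues of transfer operators. We study what it can detect in the large-data limit. At rank $r$ it is $O(\mu_r)$ at every point of the plane, where $\mu_r^2$ is the $r$th Mercer eigenvalue. It therefore tends to zero everywhere, contrary to a positivity assertion in their convergence theorem. For smooth covering maps of closed manifolds and kernels with a doubling profile, such as Matérn kernels, we prove a matching lower bound off the spectrum. If the map also preserves a smooth positive density, the residual divided by $\mu_r$ tends to zero exactly on the $L^2$ spectrum. Among translation-invariant kernels with a decreasing radial profile on tori of dimension at least two, doubling is necessary for this, whatever the normalization. For the Gaussian kernel we exhibit an analytic area-preserving map for which each spurious eigenvalue eventually has a smaller residual than any given point of the spectrum other than $1$. Finally, for smooth expanding circle maps and a class of doubling kernels, we find the exact decay exponent of the residual.

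## 1. Introduction

Let a map $S:\Omega\to\Omega$ generate the dynamics $x_{n+1}=S(x_n)$. On $L^2(\Omega)$, the Koopman operator and the transfer (Frobenius–Perron) operator are
$$\mathcal Kg=g\circ S,\qquad \mathcal L=\mathcal K^*.$$
Kernel extended dynamic mode decomposition (EDMD) [18] approximates them by $r\times r$ matrices built from $M$ snapshots $(x_i,S(x_i))$. The eigenvalues of these matrices may accumulate away from the spectrum. This is spectral pollution.

**Residual Methods.** Residual DMD [6] removes pollution for $\mathcal K$ by evaluating $\|(\mathcal K-\lambda)g\|$ through quadrature. The snapshots give no such quadrature formula for $\mathcal L$. Building on a dual residual of Colbrook [4], Herwig et al. [11] introduced a substitute $\operatorname{kres}(\lambda;r,M)$. By [11, Lemma 3.1], its limit as $M\to\infty$ is
$$\operatorname{kres}_r(\lambda)=\min_{h\in V_r,\ \|h\|=1}\Big(\sum_j\mu_j^2\,|\langle\phi_j,(\mathcal L-\lambda)h\rangle|^2\Big)^{1/2}.\tag{1.1}$$
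Here $(\mu_j^2,\phi_j)$ are the Mercer eigenpairs of the kernel, and $V_r$ is spanned by the first $r$ eigenfunctions.

Their Theorem 3.2 bounds $\lim_r\operatorname{kres}_r(\lambda)$ above by $\mu_1$ times the true $L^2$ residual. This is a necessary condition for a point to be spectral. The theorem also asserts that the limit is positive whenever the true residual is.

The closest related convergence theory is that of Boullé, Colbrook and Conradie [2]. They measure both the trial function and its residual in a kernel norm, and so compute spectra on the reproducing kernel Hilbert space (RKHS). These generally differ from the $L^2$ spectrum. We know of no earlier lower bound for (1.1) in terms of the $L^2$ residual.

**Contributions of this Paper.** First, the limit of (1.1) is identically zero, so the positivity assertion fails (Proposition 2.1). Any useful statement must concern the rate at which the residual vanishes.

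Second, for smooth covering maps and doubling kernels, we prove that this rate is exactly $\mu_r$ off the spectrum (Theorem 3.1). If the map preserves a smooth positive density, the rate is $o(\mu_r)$ on the spectrum (Theorem 3.4). For such maps, one division turns the test of [11] into a necessary and sufficient one.

Third, we show where this improvement stops.

- On $\mathbb T^d$, $d\ge2$, no normalization works for a translation-invariant kernel that is $C^\infty$ or has a non-doubling profile (Theorem 3.5).
- The Gaussian kernel used in [11] can rank spurious eigenvalues ahead of the true spectrum at all large ranks (Theorem 4.1).
- Without an invariant density, Sobolev kernels can miss the whole spectrum (Proposition 4.2).

Finally, for expanding circle maps and suitable doubling kernels, the decay exponent is given by a pressure equation, except at the Ruelle resonances, where it is infinite (Theorem 4.3).

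All results concern the large-data limit (1.1). We make no finite-sample claims.

**Spectral Theory and Notation.** Throughout, $\Omega$ is a compact connected Riemannian manifold without boundary, with normalized volume $dx$. The map $S$ is a $C^\infty$ local diffeomorphism, hence a finite covering, and
$$\mathcal Lh(y)=\sum_{S(x)=y}\frac{h(x)}{|\det DS(x)|}.$$
The norm $\|\cdot\|$ and the spectrum $\sigma(\mathcal L)$ refer to $L^2$. The true residual is
$$\gamma(\lambda)=\inf_{\|h\|=1}\|(\mathcal L-\lambda)h\|,$$
which is positive off $\sigma(\mathcal L)$. We put $\Lambda=(1-\Delta)^{1/2}$ and $\|h\|_{H^t}=\|\Lambda^th\|$. By the chain rule, duality and interpolation, $\mathcal L$ is bounded on every $H^t$. The symbol $\asymp$ means equality up to constant factors, and $\mathbb T$ is the unit circle.

## 2. Kernel Residuals in the Large-Data Limit

### 2.1. Mercer Features

Let $k$ be a continuous, real, positive definite kernel whose RKHS is dense in $L^2$. Then
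$$k(x,y)=\sum_j\mu_j^2\phi_j(x)\overline{\phi_j(y)},\qquad\mu_1\ge\mu_2\ge\dots>0,\quad\mu_j\to0,$$
where $(\phi_j)$ is an orthonormal basis of $L^2$. We consider only ranks with $\mu_r>\mu_{r+1}$. For these, $V_r$ is unambiguous and is the limit of the principal component spaces used in [11]. Let $\Pi_r$ be the orthogonal projection onto $V_r$. In the large-data limit, the kernel EDMD matrix represents $\Pi_r\mathcal K\Pi_r$.

The RKHS norm and its dual are
$$\|h\|_\pm^2=\sum_j\mu_j^{\mp2}|\langle\phi_j,h\rangle|^2.$$
Thus (1.1) minimizes $\|(\mathcal L-\lambda)h\|_-$ over $L^2$-unit vectors in $V_r$. For any $f$, for $h\in V_r$ and for $v\perp V_r$,
$$\|f\|^2\le\|f\|_+\|f\|_-,\qquad\|h\|_+\le\mu_r^{-1}\|h\|,\qquad\|v\|_-\le\mu_r\|v\|\le\mu_r^2\|v\|_+.\tag{2.1}$$

### 2.2. Collapse of the Residual

**Proposition 2.1.** *For all $r$ and $\lambda$, we have $\operatorname{kres}_r(\lambda)\le\mu_r\|\mathcal L-\lambda\|$. In particular, $\operatorname{kres}_r(\lambda)\to0$ for every $\lambda\in\mathbb C$.*

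*Proof.* Since $\dim V_r=r$, some unit vector $h\in V_r$ has $(\mathcal L-\lambda)h\perp\phi_1,\dots,\phi_{r-1}$. Only weights $\mu_j\le\mu_r$ then contribute to (1.1). ∎

With any fixed tolerance, every $\lambda$ is therefore accepted once the rank is large. The following definition asks whether a rescaling can restore the positivity assertion. We allow the rescaling to depend on the map.

**Definition 2.2.** Positive numbers $a_r$ *separate the spectrum* of $\mathcal L$ if
$$\lim_r\frac{\operatorname{kres}_r(\lambda)}{a_r}=0\ \ \text{for }\lambda\in\sigma(\mathcal L),\qquad\liminf_r\frac{\operatorname{kres}_r(\lambda)}{a_r}>0\ \ \text{for }\lambda\notin\sigma(\mathcal L).$$

### 2.3. Doubling Kernels

We say that $k$ has *profile* $w$ if $w:[1,\infty)\to(0,\infty)$ is nonincreasing and $\|h\|_-\asymp\|w(\Lambda)h\|$. By duality, $\|h\|_+\asymp\|w(\Lambda)^{-1}h\|$. Since $\mu_j\to0$, necessarily $w(t)\to0$. The profile is *doubling* if $w(2t)\ge c\,w(t)$ for some $c>0$ and all $t$. In that case there are $C$ and an integer $m\ge1$ with
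$$\frac{w(t)}{w(t')}\le C\big(1+(t'/t)^{2m}\big)\qquad(t,t'\ge1).\tag{2.2}$$

Any kernel whose RKHS is $H^s$, up to equivalence of norms, has the doubling profile $t^{-s}$. This includes Matérn and Laplacian kernels restricted to embedded manifolds [8]. We do not assume that the $\phi_j$ are eigenfunctions of $\Delta$.

Invariance of Sobolev native spaces under $\mathcal K$ is used in [12]. We need the following variant.

**Lemma 2.3.** *If $k$ has a doubling profile, an operator $T$ that is bounded on every $H^t$ is bounded for both norms $\|\cdot\|_\pm$.*

*Proof.* Let $P_j$ be the spectral projection of $\Lambda$ for $[2^j,2^{j+1})$, on which $w\asymp w(2^j)$. Boundedness on $H^{\pm(2m+1)}$ gives $\|P_jTP_l\|\le C2^{-(2m+1)|j-l|}$. By (2.2), the numbers $(w(2^j)/w(2^l))^{\pm1}\|P_jTP_l\|$ are at most $C2^{-|j-l|}$. Schur's test finishes the proof. ∎

## 3. A Rescaled Residual for Frobenius–Perron Operators

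Proposition 2.1 suggests studying
$$\rho_r(\lambda)=\operatorname{kres}_r(\lambda)/\mu_r.$$

### 3.1. A Lower Bound

**Theorem 3.1.** *Let $k$ have a doubling profile, and let $C_S$ be the operator norm of $\mathcal L$ for $\|\cdot\|_+$. For all $r$ and $\lambda$,*
$$\frac{\gamma(\lambda)^2}{C_S+|\lambda|}\ \le\ \rho_r(\lambda)\ \le\ \|\mathcal L\|+|\lambda|.$$

*Proof.* Lemma 2.3 gives $C_S<\infty$. Let $h\in V_r$ be a unit vector and put $f=(\mathcal L-\lambda)h$. By (2.1),
$$\gamma(\lambda)^2\le\|f\|_+\|f\|_-\le(C_S+|\lambda|)\,\mu_r^{-1}\|f\|_-.$$
The upper bound is Proposition 2.1. ∎

### 3.2. Convergence Theorem

The harder task is to show that $\rho_r\to0$ on the spectrum. An arbitrary $L^2$ pseudoeigenfunction does not suffice, because division by $\mu_r$ magnifies any low-frequency part of its residual. We need the residual to lie entirely near the highest frequency that the function itself contains.

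The first lemma provides such functions. Building approximate eigenfunctions along orbits of the derivative cocycle is an idea going back to Mather [13]; see also [3]. The additional requirement here is the lower bound on the frequency of the residual.

**Lemma 3.2.** *Suppose that $S$ preserves a smooth positive density and has a non-periodic point. There is $c_0>0$ with the following property. For every $\lambda\in\sigma(\mathcal L)$ and $\eta>0$, there are smooth functions $a,a'$, and a smooth real function $\varphi$ defined near their supports, such that*
$$(\mathcal L-\lambda)(ae^{i\omega\varphi})=a'e^{i\omega\varphi}\quad\text{for all }\omega\in\mathbb R,\qquad\|a\|=1,\quad\|a'\|\le\eta,$$
*with $|d\varphi|\le1$ on $\operatorname{supp}a$ and $|d\varphi|\ge c_0$ on $\operatorname{supp}a'$.*

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Let $k$ have a doubling profile $w$. Let $u_\omega=ae^{i\omega\varphi}$, with $a$ smooth and $\varphi$ smooth and real near $\operatorname{supp}a$.*

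1. *If $|d\varphi|\le1$ on $\operatorname{supp}a$, then $\limsup_{\omega\to\infty}w(\omega)\|u_\omega\|_+\le C\|a\|$.*
2. *If $|d\varphi|\ge c_0>0$ on $\operatorname{supp}a$, then $\limsup_{\omega\to\infty}\|u_\omega\|_-/w(\omega)\le C\|a\|$.*

*The constant $C$ depends only on $k$ and $c_0$.*

*Proof.* By (2.2),
$$w(\omega)\|u_\omega\|_+\le C\big(\|a\|+\omega^{-2m}\|\Lambda^{2m}u_\omega\|\big),\qquad\frac{\|u_\omega\|_-}{w(\omega)}\le C\big(\|a\|+\omega^{2m}\|\Lambda^{-2m}u_\omega\|\big).$$
There are differential operators $Q_j$, independent of $\omega$, with
$$\Lambda^{2m}(be^{i\omega\varphi})=\omega^{2m}e^{i\omega\varphi}\Big(|d\varphi|^{2m}b+\sum_{j=1}^{2m}\omega^{-j}Q_jb\Big).$$
Taking $b=a$ proves the first claim. For the second, define
$$b_0=|d\varphi|^{-2m}a,\qquad b_l=-|d\varphi|^{-2m}\sum_{j=1}^lQ_jb_{l-j},\qquad b=\sum_{l=0}^{2m}\omega^{-2m-l}b_l.$$
Then $\Lambda^{2m}(be^{i\omega\varphi})=u_\omega+O(\omega^{-2m-1})$ in $L^2$. Applying $\Lambda^{-2m}$ gives $\omega^{2m}\|\Lambda^{-2m}u_\omega\|\le c_0^{-2m}\|a\|+O(\omega^{-1})$. ∎

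**Theorem 3.4.** *Let $k$ have a doubling profile, and let $S$ preserve a smooth positive density. Then*
$$\lim_{r\to\infty}\rho_r(\lambda)=0\ \ \text{for }\lambda\in\sigma(\mathcal L),\qquad\inf_r\rho_r(\lambda)>0\ \ \text{for }\lambda\notin\sigma(\mathcal L).$$
*Moreover, in the Hausdorff distance,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{r\to\infty}\ d_H\big(\{\lambda:\rho_r(\lambda)<\epsilon\},\ \sigma(\mathcal L)\big)=0.$$

*Proof.* Off the spectrum, apply Theorem 3.1. Now fix $\lambda\in\sigma(\mathcal L)$.

Suppose that $\|h\|=1$ and $\mu_r\|h\|_+\le\frac12$, and put $v=h-\Pi_rh$. By (2.1), $\|\Pi_rh\|\ge\frac12$ and $\|v\|_-\le\mu_r^2\|h\|_+$. Since $\mathcal L$ is bounded for $\|\cdot\|_-$, testing with $\Pi_rh$ gives
$$\rho_r(\lambda)\le2\mu_r^{-1}\|(\mathcal L-\lambda)h\|_-+C\mu_r\|h\|_+.\tag{3.1}$$

Assume first that $S$ has a non-periodic point. Fix a small $\eta>0$ and let $h=ae^{i\omega\varphi}$ be as in Lemma 3.2. By Lemma 3.3, for all large $\omega$,
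$$\|h\|_+\le C/w(\omega),\qquad\|(\mathcal L-\lambda)h\|_-\le C\eta\,w(\omega),$$
with $C$ independent of $\eta$. For large $r$, let $\omega$ be the largest power of two with $w(\omega)\ge\mu_r/\sqrt\eta$. Then $\omega\to\infty$ as $r\to\infty$, and doubling gives $w(\omega)\le C\mu_r/\sqrt\eta$. Hence (3.1) applies and yields $\limsup_r\rho_r(\lambda)\le C\sqrt\eta$. Let $\eta\to0$.

If every point is periodic, then $S$ is bijective. Montgomery's theorem [14] states that a pointwise periodic homeomorphism of a connected manifold has finite order. So $\mathcal L^q=I$ for some $q$, and the spectral projection for $\lambda$ is a nonzero polynomial in $\mathcal L$. It preserves the RKHS, which is dense, so there is an eigenfunction with $\|h\|_+<\infty$. Now (3.1) gives $\rho_r(\lambda)=O(\mu_r)$.

For the last assertion, fix $\delta>0$. The function $\gamma$ is continuous, positive off the spectrum, and at least $|\lambda|-\|\mathcal L\|$. By Theorem 3.1, for small $\epsilon$ all the sets $\{\rho_r<\epsilon\}$ lie within $\delta$ of $\sigma(\mathcal L)$. For large $r$ they also contain any given finite $\delta$-net of $\sigma(\mathcal L)$. ∎

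### 3.3. Necessity of Doubling

Identify $\mathbb T^d$ with $(\mathbb R/2\pi\mathbb Z)^d$. A translation-invariant kernel has Mercer eigenfunctions $e_n(x)=e^{in\cdot x}$, with weights that we write as $\mu(n)$. It has profile $w$ exactly when $\mu(n)\asymp w(\langle n\rangle)$, where $\langle n\rangle=(1+|n|^2)^{1/2}$.

**Theorem 3.5.** *Let $d\ge2$, and let $k$ be translation invariant on $\mathbb T^d$. Suppose that $k$ is $C^\infty$, or that it has a profile which is not doubling. Then there are an affine volume-preserving diffeomorphism with $\sigma(\mathcal L)=\mathbb T$ and ranks $r_j\to\infty$ such that*
$$\operatorname{kres}_{r_j}(0)<\tfrac1j\operatorname{kres}_{r_j}(i).$$
*Consequently, no sequence $a_r$ separates the spectrum of this map.*

*Proof.* Consider the following involutions of $\mathbb Z^d$, which leave the remaining coordinates fixed:
$$B_1(n_1,n_2)=(n_1,4n_1-n_2),\qquad B_2(n_1,n_2)=(4n_2-n_1,n_2).$$
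We claim that one of them, called $B$, satisfies
$$\inf_n\mu(Bn)/\mu(n)=0.\tag{3.2}$$
Suppose instead that $\mu(B_ln)\ge c\mu(n)$ for $l=1,2$ and all $n$.

In the first two coordinates, $B_2B_1$ has determinant $1$ and trace $14$. The orbit of $(1,0,\dots,0)$ therefore grows exponentially, while $\mu$ decays at most exponentially along it. Thus $\mu(n)$ does not decay faster than every power of $|n|$, and $k$ is not $C^\infty$.

If $k$ has profile $w$, take $t\ge4$ and $n=(\lceil t/2\rceil,0,\dots,0)$. Then $\langle n\rangle\le t$ and $\langle B_1n\rangle\ge2t$, so $w(2t)\ge c'w(t)$. Thus $w$ is doubling. Either conclusion contradicts the corresponding hypothesis, which proves (3.2).

For $\alpha\in\mathbb T^d$, define $S$ by $S^{-1}(x)=B^{\mathsf T}x+\alpha$. Then $\mathcal L$ is unitary and
$$\mathcal Le_n=e^{in\cdot\alpha}e_{Bn},\qquad\mathcal L^2e_n=e^{i(n+Bn)\cdot\alpha}e_n.$$
Let $\mathcal I_r=\{n:\mu(n)\ge\mu_r\}$. The number
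$$\eta_r:=\rho_r(0)=\mu_r^{-1}\min_{n\in\mathcal I_r}\mu(Bn)$$
is positive and independent of $\alpha$. Every $\mu(n)$ equals $\mu_r$ for some admissible rank, so (3.2) gives $\liminf_r\eta_r=0$.

Next we show that
$$\rho_r(i)\ge\delta_r(\alpha):=\tfrac12\min_{n\in\mathcal I_r}\big|e^{i(n+Bn)\cdot\alpha}+1\big|.$$
The spaces $\operatorname{span}\{e_n,e_{Bn}\}$ are invariant and mutually orthogonal in both $\|\cdot\|$ and $\|\cdot\|_-$, so we may treat them separately. If such a space lies in $V_r$, then for $h$ in it,
$$\|(\mathcal L-i)h\|_-\ge\mu_r\|(\mathcal L-i)h\|\ge\tfrac12\mu_r\|(\mathcal L^2+1)h\|\ge\mu_r\delta_r(\alpha)\|h\|.$$
If $n\in\mathcal I_r$ but $Bn\notin\mathcal I_r$, then $\|(\mathcal L-i)e_n\|_-\ge\mu(n)\ge\mu_r$, which suffices because $\delta_r\le1$.

For odd $q$ and $\alpha\in(2\pi/q)\mathbb Z^d$, we have $\delta_r(\alpha)\ge\sin(\pi/2q)$ for all $r$. Hence each open set
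$$O_j=\{\alpha:\ j\eta_r<\delta_r(\alpha)\text{ for some }r\ge j\}$$
is dense. Pick $n_0\ne0$ with $Bn_0=n_0$. By Baire's theorem, there is $\alpha\in\bigcap_jO_j$ with $n_0\cdot\alpha/2\pi$ irrational. The eigenvalues $e^{il\,n_0\cdot\alpha}$, $l\in\mathbb Z$, are dense in $\mathbb T$, so $\sigma(\mathcal L)=\mathbb T$.

This gives the ranks $r_j$. If $\operatorname{kres}_r(i)/a_r\to0$, then $\liminf_r\operatorname{kres}_r(0)/a_r=0$, although $0\notin\sigma(\mathcal L)$. ∎

**Corollary 3.6.** *Let $k$ be a translation-invariant kernel on $\mathbb T^d$, $d\ge2$, with profile $w$. Every smooth volume-preserving covering map admits a sequence separating its spectrum if and only if $w$ is doubling. In that case $a_r=\mu_r$ works for all of them.*

### 3.4. Computation

The algorithm of [11] already computes the singular value $\widetilde\Sigma_{rr}$, whose large-data limit is $\mu_r$. To approximate $\rho_r$, divide its output by this number. Theorem 3.4 then applies with the limits taken in the order $M\to\infty$, $r\to\infty$, $\epsilon\downarrow0$.

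The constant $C_S$ depends on the map, so a certified bound on $\gamma$ requires prior bounds on the derivatives of $S$ and of its local inverses. General obstructions to certification and to merging limits are studied in [5].

## 4. Examples

### 4.1. A Blaschke Skew Product

The failure in Theorem 3.5 occurs along a subsequence of ranks. For the Gaussian kernel it can occur at all large ranks, and at actual EDMD eigenvalues.

On $\mathbb T^2\subset\mathbb C^2$, take $k(x,y)=\exp(-\|x-y\|^2/c^2)$ with any $c>0$. For $0<|a|<1$, define
$$S(z,\zeta)=\big(z,\ \zeta/b(z)\big),\qquad b(z)=\frac{z^4+a}{1+\bar az^4}.$$
This is a real-analytic area-preserving diffeomorphism. Let $N=N(r)$ be the largest $n$ with $z^n\in V_r$.

**Theorem 4.1.** *For this map and kernel, $\sigma(\mathcal L)=\mathbb T$, while the eigenvalues of $\Pi_r\mathcal L\Pi_r$ are exactly*
$$1,\quad a^m,\quad\bar a^m\qquad(1\le m\le N).$$
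*For each fixed $m\ge1$,*
$$\rho_r(a^m)=\rho_r(\bar a^m)=O(N^{-3/2}),$$
*whereas for all $\lambda\in\mathbb T$,*
$$\rho_r(\lambda)\ge\min\Big\{|1-\lambda|,\ \frac{1-|a|}{4N+2}\Big\}.$$

*Proof.* With $\beta=2/c^2$, the weight of $z^n\zeta^m$ is given by
$$\mu(n,m)^2=e^{-2\beta}I_{|n|}(\beta)I_{|m|}(\beta).$$
The modified Bessel functions $I_n(\beta)$ decrease in $n\ge0$, and their power series gives
$$I_{n+1}(\beta)\le\frac{\beta}{2(n+1)}I_n(\beta).\tag{4.1}$$
So $V_r$ is spanned by the $z^n\zeta^m$ with $|m|\le N$ and $|n|\le N_m$, for some $N_m\le N$. For fixed $m$, (4.1) gives $\mu(N-1,m)/\mu(N,0)\to\infty$. Hence $N_m\ge N-1$ for large $r$.

We have $\mathcal L(z^n\zeta^m)=b(z)^mz^n\zeta^m$. Since $\mathcal L$ is unitary and $b$ maps $\mathbb T$ onto itself, $\sigma(\mathcal L)=\mathbb T$. The compression $\Pi_r\mathcal L\Pi_r$ has one block for each $m$. For $m\ge0$, this is the lower triangular Toeplitz matrix of $b^m$, with diagonal $a^m$. The blocks with $m<0$ follow by complex conjugation. This gives the eigenvalues.

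Take $h=z^{N_m}\zeta^m$ with $m\ge1$. Then $(\mathcal L-a^m)h=(b^m-a^m)h$ has $L^2$ norm at most $1$ and contains only frequencies $(n,m)$ with $n\ge N_m+4$. Three applications of (4.1) give
$$\operatorname{kres}_r(a^m)\le\mu(N_m+4,m)\le CN^{-3/2}\mu(N_m+1,m)\le CN^{-3/2}\mu_r.$$
Conjugation gives the same value at $\bar a^m$.

For the lower bound, use $\|f\|_-\ge\mu_r\|\Pi_rf\|$. Let $|\lambda|=1$ and $m\ge1$. The inverse of the $m$th block of $\Pi_r(\mathcal L-\lambda)\Pi_r$ is the triangular Toeplitz matrix of $-\bar\lambda F$, where $F=(1-\bar\lambda b^m)^{-1}$. In the disc, $\operatorname{Re}F>0$, and $|F(0)|\le(1-|a|)^{-1}$. By Carathéodory's inequality, all Taylor coefficients of $F$ are at most $2/(1-|a|)$ in modulus. The inverse block thus has norm at most $2(2N+1)/(1-|a|)$. Negative $m$ are symmetric, and the block $m=0$ is $(1-\lambda)I$. ∎

**Interpretation.** Any sequence of tolerances that accepts a fixed point of $\sigma(\mathcal L)\setminus\{1\}$ must eventually accept each spurious eigenvalue $a^m$. These eigenvalues are spurious on every $H^t$ as well, because the derivatives of $S^j$ grow only polynomially in $|j|$. With a Matérn kernel, Theorem 3.4 separates them from the spectrum.

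Pollution by triangular Toeplitz matrices is classical [17]. The point here is that the Gaussian residual endorses it. The eigenvalues even form two geometric progressions, like the genuine resonances of expanding Blaschke products [16]. The Blaschke experiment with this residual in [11, Section 4.1] could not reveal the problem, since there $V_r$ is invariant under $\mathcal L$.

### 4.2. A Blaschke Product of Degree One

The invariant density in Theorem 3.4 cannot be omitted.

**Proposition 4.2.** *Let $S(z)=(z+a)/(1+az)$ on $\mathbb T$, with $0<a<1$, and let the RKHS of $k$ be $H^s(\mathbb T)$ with $s>\frac12$. Then $\operatorname{kres}_r(\lambda)\asymp\mu_r$ for every $\lambda\in\mathbb C$, with constants depending on $\lambda$. No sequence separates the spectrum.*

*Proof.* By Proposition 2.1, only the lower bound is needed.

Let $|\lambda|=1$. On each arc between $\pm1$, use the coordinate $x=\log|\tan(\theta/2)|$, in which $S$ is translation by $-\tau$ for some $\tau>0$. Write $h\,d\theta=u\,dx$. Then $\int|h|^2d\theta=\int|u|^2\cosh x\,dx$, and $\mathcal L$ acts by $u\mapsto u(\cdot+\tau)$. On $L^2(e^{\pm x}dx)$ this translation multiplies norms by $e^{\mp\tau/2}\ne1$. Therefore $\mathcal L-\lambda$ is bounded below for both weights, and hence for their sum. So $\gamma(\lambda)>0$, and Theorem 3.1 applies.

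Let $|\lambda|\ne1$. The seminorm $\iint|g(z)-g(z')|^2|z-z'|^{-2}$ is Möbius invariant. Thus $\mathcal K$ fixes the constants and is unitary on $H^{1/2}$ modulo constants. By duality, $\mathcal L-\lambda$ is invertible on $H^{-1/2}$. For a unit vector $h\in V_r$, put $f=(\mathcal L-\lambda)h$ and $\vartheta=1/(2s)$. Interpolation and (2.1) give
$$1\le\|h\|_{H^{1/2}}\|h\|_{H^{-1/2}}\le C\|h\|_+^\vartheta\,\|f\|_-^\vartheta\,\|f\|^{1-\vartheta}\le C\big(\|f\|_-/\mu_r\big)^\vartheta.\qquad∎$$

### 4.3. Expanding Circle Maps

Let $S$ be a $C^\infty$ circle map with $|S'|>1$. Its $L^2$ spectrum is the closed unit disc. The Ruelle resonances, meaning the eigenvalues with a $C^\infty$ eigenfunction, are visible in the rate at which $\rho_r$ decays. For $t\ge0$, define
$$R(t)=\lim_{j\to\infty}\Big(\sum_{S^j(x)=y}|(S^j)'(x)|^{-1-2t}\Big)^{1/(2j)}.$$
The limit is independent of $y$, and $2\log R(t)$ is the topological pressure of $-(1+2t)\log|S'|$. The function $R$ decreases continuously and strictly from $R(0)=1$ to $0$.

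**Theorem 4.3.** *Let $k$ be translation invariant on $\mathbb T$, with a doubling profile and with $\mu(n)$ strictly decreasing in $|n|$. For $0<|\lambda|\le1$,*
$$\lim_{r\to\infty}\frac{\log(1/\rho_r(\lambda))}{\log r}=\begin{cases}\infty&\text{if $\lambda$ is a Ruelle resonance},\\R^{-1}(|\lambda|)&\text{otherwise.}\end{cases}$$

The proof uses the following facts. They are known in substance, on Sobolev spaces or their Hölder analogues [1, 7, 9, 15]. Appendix B proves the form we need.

**Lemma 4.4.** *(i) For non-integer $t>0$, the essential spectral radius of $\mathcal L$ on $H^t$ is at most $R(t)$. (ii) For $t\ge0$, every $\lambda$ with $|\lambda|<R(t)$ is an eigenvalue of $\mathcal L$ on $H^t$.*

*Proof of Theorem 4.3.* Here $V_r$ consists of the trigonometric polynomials of degree at most $(r-1)/2$.

Suppose that $\lambda$ has an eigenfunction $h\in H^t$, and put $v=h-\Pi_rh$. By Lemma 2.3 and (2.1),
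$$\|(\mathcal L-\lambda)\Pi_rh\|_-=\|(\mathcal L-\lambda)v\|_-\le C\mu_r\|v\|\le C\mu_rr^{-t}.$$
So $\rho_r(\lambda)=O(r^{-t})$. This settles the resonant case. By Lemma 4.4(ii), or Proposition 2.1 when $|\lambda|=1$, the lower limit in the theorem is always at least $R^{-1}(|\lambda|)$.

Now suppose that $\lambda$ is not a resonance, and take a non-integer $t>R^{-1}(|\lambda|)$. By Lemma 4.4(i), $\mathcal L-\lambda$ is Fredholm of index zero on $H^{t'}$ for each non-integer $t'\ge t$. Its kernels there are nested and finite-dimensional, with trivial intersection, so one of them is trivial. For that $t'$ the range is all of $H^{t'}$. The range on $H^t$ is therefore dense and closed, and $\mathcal L-\lambda$ is invertible on $H^t$.

Let $h\in V_r$ be a unit vector and put $f=(\mathcal L-\lambda)h$. Lemma 2.3, applied to $\Lambda^{2t}\mathcal L\Lambda^{-2t}$, gives
$$c\|h\|_{H^t}^2\le\|f\|_{H^t}^2\le\|\Lambda^{2t}f\|_+\|f\|_-\le C\|\Lambda^{2t}h\|_+\|f\|_-\le Cr^t\mu_r^{-1}\|h\|_{H^t}\|f\|_-.$$
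Since $\|h\|_{H^t}\ge1$, we obtain $\rho_r(\lambda)\ge c'r^{-t}$. Let $t$ decrease to $R^{-1}(|\lambda|)$. ∎

## Appendix A. Proof of Lemma 3.2

Let $d\nu=\chi\,dx$ be the invariant measure. It suffices to prove the lemma for $\mathcal P=\chi^{-1}\mathcal L\chi$ on $L^2(\nu)$, since multiplying the amplitudes by $\chi$ changes norms only by bounded factors. We have
$$\mathcal Ph(y)=\sum_{S(x)=y}p(x)h(x),\qquad p(x)=\frac{\chi(x)}{\chi(S(x))|\det DS(x)|},\qquad\sum_{S(x)=y}p(x)=1.$$
This operator is the adjoint of an isometry. Hence $|\lambda|\le1$, with equality if $S$ is injective.

Put $p_j=\prod_{l<j}p\circ S^l$, so that $p_j\asymp|\det DS^j|^{-1}$ uniformly in $j$. Choose $A\ge2$ bounding $\|DS\|$ and $\|(DS)^{-1}\|$. We shall obtain $c_0=1/(4A)$.

**Wave packets on preimages.** Fix a non-periodic point $y$ and a nonzero covector $\xi$ at $y$. The sets $S^{-j}(y)$, $j\ge0$, are pairwise disjoint. For $x\in S^{-j}(y)$, put $\xi_x=DS^j(x)^{\mathsf T}\xi$.

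Choose a real function $\varphi_0$ with $d\varphi_0(y)=\xi$, a small ball $U$ about $y$, and $g\in C_c^\infty(U)$ with $\|g\|_\nu=1$. Let $U_x$ be the component of $S^{-j}(U)$ containing $x$. Define
$$u_x=\frac{p_j(x)}{p_j}\,\big(ge^{i\omega\varphi_0}\big)\circ S^j\quad\text{on }U_x,$$
and $u_x=0$ elsewhere. Then
$$\mathcal Pu_x=p(x)\,u_{S(x)}\qquad(j\ge1).\tag{A.1}$$

Given finitely many points $x$, we may shrink $U$ so that the $U_x$ have disjoint closures and
$$\tfrac12p_j(x)\le\|u_x\|_\nu^2\le2p_j(x),\qquad\tfrac12|\xi_x|\le|d(\varphi_0\circ S^j)|\le2|\xi_x|\ \text{ on }U_x.\tag{A.2}$$
The first estimate holds because $S^j$ pushes $\nu|_{U_x}$ to $\nu|_U$ multiplied by the value of $p_j$ on that branch. A linear combination of these $u_x$ thus has the form $ae^{i\omega\varphi}$.

It remains to find such a combination $h$ with $\|(\mathcal P-\lambda)h\|_\nu/\|h\|_\nu$ arbitrarily small and with the following property. For some $\Theta>0$, every point used has $|\xi_x|\le\Theta$, and every point occurring in $(\mathcal P-\lambda)h$ has $|\xi_x|\ge\Theta/A$. Replacing $\xi$ by $\xi/(2\Theta)$ and applying (A.2) then proves the lemma.

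**Case 1: $S$ is injective.** Here $p=1$. For $j\in\mathbb Z$, put $x_j=S^{-j}(y)$ and $\xi_j=DS^j(x_j)^{\mathsf T}\xi$.

The maps $\xi\mapsto\xi_j$ have determinants bounded away from zero. So the covectors with $\xi_j\to0$ as $j\to+\infty$ form a proper subspace, and likewise as $j\to-\infty$. Choose $\xi$ outside both subspaces. We claim that there are arbitrarily long intervals $[j_0,j_1]$ with
$$\min(|\xi_{j_0}|,|\xi_{j_1}|)\ge A^{-1}\max_{j_0\le j\le j_1}|\xi_j|.$$

Suppose first that $\limsup|\xi_j|=\ell<\infty$ in one time direction. Then $\ell>0$. Far out in that direction, $|\xi_j|\le3\ell/2$ for all $j$ and $|\xi_j|\ge3\ell/4$ infinitely often. Take two distant indices of the latter kind.

Otherwise $|\xi_j|$ is unbounded in both directions. For large $T$, let $j_0<0<j_1$ be the indices closest to zero at which $|\xi_j|>T$. The maximum is at most $AT$, and $j_1-j_0\to\infty$ as $T\to\infty$. This proves the claim.

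Replace $(y,\xi)$ by $(x_{j_0},\xi_{j_0})$, so that the interval becomes $[0,n]$. For $h=\sum_{j=1}^n\lambda^{j-1}u_{x_j}$, (A.1) gives
$$(\mathcal P-\lambda)h=u_{x_0}-\lambda^nu_{x_n}.$$
The squared ratio of norms is $2/n$, as required.

**Case 2: $S$ is not injective.** Every point has at least two preimages, so $\max p<1$. Consider the Markov chain with $X_0=y$ that moves to a preimage $x$ of its current state with probability $p(x)$. Then $\mathbb P(X_j=x)=p_j(x)$ for $x\in S^{-j}(y)$, and $X_j$ determines all earlier states.

Along every path, $|\det DS^j(X_j)|\to\infty$. The covectors for which $(\xi_{X_j})$ is bounded therefore form a proper subspace. By Fubini's theorem, some unit covector $\xi$ has $\sup_j|\xi_{X_j}|=\infty$ almost surely. Fix this $\xi$.

Given an integer $q\ge1$, let $\tau$ be the first $j$ with $|\xi_{X_j}|>A^q$. Then $q<\tau<\infty$ almost surely, and $|\xi_{X_j}|\le A^{q+1}$ for $j\le\tau$.

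Choose distinct preimages $x_\pm$ of $y$. Take $n$ so large that the events $E_\pm=\{X_1=x_\pm,\ \tau\le n\}$ satisfy $\mathbb P(E_\pm)\ge p(x_\pm)/2$. Define
$$Y=\frac{\mathbf 1_{E_+}}{\mathbb P(E_+)}-\frac{\mathbf 1_{E_-}}{\mathbb P(E_-)},\qquad Y_x=\mathbb E[Y\mid X_j=x]\quad(x\in S^{-j}(y)).$$
With $\kappa=1/p(x_+)+1/p(x_-)$, we have
$$Y_y=0,\qquad\sum_{S(x)=x'}p(x)Y_x=Y_{x'},\qquad\mathbb EY^2\le2\kappa,\qquad\mathbb EY_{X_j}^2\ge\mathbb EY_{X_1}^2=\kappa\quad(j\ge1).$$
The last inequality is Jensen's.

Let $\mathcal T$ consist of the points $x\in S^{-j}(y)$, $1\le j\le n$, for which $X_j=x$ implies $\tau\ge j$. Write $j(x)$ for the level of $x$. Call $x$ an *exit* if $X_{j(x)}=x$ implies $\tau=j(x)$. Set
$$h=\sum_{x\in\mathcal T}\lambda^{j(x)-1}Y_xu_x.$$

If $x'$ is $y$, or a non-exit of $\mathcal T$ of level less than $n$, then all its preimages lie in $\mathcal T$. If $x'$ is a non-exit of level $n$, then $Y_{x'}=0$. Hence (A.1) gives
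$$(\mathcal P-\lambda)h=-\sum_{x\text{ an exit}}\lambda^{j(x)}Y_xu_x.$$
All exits satisfy $|\xi_x|>A^q$, so we may take $\Theta=A^{q+1}$.

Distinct exits correspond to disjoint events, on each of which $Y$ is constant. Moreover, $\mathcal T$ contains every point of levels $1,\dots,q$. By (A.2),
$$\|(\mathcal P-\lambda)h\|_\nu^2\le4\kappa|\lambda|^{2q},\qquad\|h\|_\nu^2\ge\frac\kappa2\sum_{j=1}^q|\lambda|^{2j-2}.$$
Since $|\lambda|\le1$, the squared ratio is at most $8/q$. This includes $\lambda=0$, where the residual vanishes and $h\ne0$. Letting $q\to\infty$ completes the proof. ∎

## Appendix B. Proof of Lemma 4.4

Let $v$ range over the inverse branches of $S^j$ on $(0,2\pi)$, extended smoothly to $\mathbb R$ by lifting, and put $\ell_v=|v'(\pi)|$. Bounded distortion gives $|v'|\asymp\ell_v$ and $|v^{(i)}|\le C_i\ell_v$ on $[0,2\pi+1]$, uniformly in $j$.

Write $R=R(t)$. The Ruelle–Perron–Frobenius theorem [15] provides a continuous function $\psi>0$ with
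$$\sum_{S(x)=y}|S'(x)|^{-1-2t}\psi(x)=R^2\psi(y).\tag{B.1}$$
In particular, $Z_j:=\sum_v\ell_v^{1+2t}\asymp R^{2j}$.

**(i)** Write $t=m+\theta$ with $m$ an integer and $0<\theta<1$. Then $\|h\|_{H^t}\asymp\|h\|_{H^m}+[h^{(m)}]$, where
$$[u]^2=\int_0^{2\pi}\!\!\int_0^1|u(x+\delta)-u(x)|^2\,\delta^{-1-2\theta}\,d\delta\,dx.$$
Differentiate $\mathcal L^jh=\sum_v|v'|\,h\circ v$ a total of $m$ times. The terms with fewer than $m$ derivatives of $h$ contribute at most $C_j\|h\|_{H^m}$ to the seminorm. So do the increments of the smooth coefficients.

What remains is bounded by $C\sum_v\ell_v^{m+1}D_v$, where $D_v=|h^{(m)}(v(x+\delta))-h^{(m)}(v(x))|$. By Cauchy–Schwarz,
$$\Big(\sum_v\ell_v^{m+1}D_v\Big)^2\le Z_j\sum_v\ell_v^{1-2\theta}D_v^2.$$
The substitution $x'=v(x)$, $\delta'=|v(x+\delta)-v(x)|$ produces a factor $\asymp\ell_v^{2\theta-1}$, and the intervals $v((0,2\pi))$ tile the circle. Therefore
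$$\|\mathcal L^jh\|_{H^t}\le CR^j\|h\|_{H^t}+C_j\|h\|_{H^m},$$
with $C$ independent of $j$. The embedding $H^t\subset H^m$ is compact. By Hennion's theorem [10], such an inequality bounds the essential spectral radius by $R$.

**(ii)** Fix a nonzero $g\in C_c^\infty(0,2\pi)$. For a branch $v$ of level $j$, put $u_v=|(S^j)'|\,g\circ S^j$ on $v((0,2\pi))$, and zero elsewhere. Then $\mathcal Lu_v=u_{S\circ v}$. At each fixed level,
$$\Big\|\sum_vc_vu_v\Big\|_{H^t}^2\le C\sum_v|c_v|^2\ell_v^{-1-2t},$$
with $C$ independent of the level. For integer $t$ this follows from bounded distortion and disjointness of supports. For other $t$ it follows by interpolation.

Put $m_v=R^{-2j}\ell_v^{1+2t}\psi(v(\pi))$. By (B.1), $m_v$ is the sum of the $m_{\tilde v}$ over branches with $S\circ\tilde v=v$. Thus $\sum_vm_v=\psi(\pi)$ at every level.

Choose two branches $v_\pm$ of level one. Set $c_v=\pm m_v/m_{v_\pm}$ if $S^{j-1}\circ v=v_\pm$, and $c_v=0$ otherwise. The level sums $h_j=\sum_vc_vu_v$ satisfy
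$$h_1\ne0,\qquad\mathcal Lh_1=0,\qquad\mathcal Lh_{j+1}=h_j,\qquad\|h_j\|_{H^t}^2\le CR^{-2j}\sum_vm_v\le C'R^{-2j}.$$
Hence $F(z)=\sum_{j\ge1}z^{j-1}h_j$ is a nonzero holomorphic $H^t$-valued function on $|z|<R$, and $(\mathcal L-z)F(z)=0$. Its first nonzero Taylor coefficient at $\lambda$ is the required eigenfunction. ∎
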